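# Isoperimetric Limits to Estimating Binary Games on a Single Graph under Unknown Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what one equilibrium of a binary game on a large bounded-degree graph reveals about payoffs when equilibrium selection is unrestricted. For entry games on any graph sequence, the set identified by the distributions of all ego objects has radius proportional to a local Cheeger constant. On every connected vertex-transitive graph with $n$ nodes, the minimax rate is the smallest boundary-to-volume ratio among sets of at most $\log n$ nodes. No estimator improves on $1/\log n$ on any connected graph, and none is uniformly consistent on expanders. For positive peer effects, the same lower bounds hold. They are attained on bipartite graphs when covariate effects are known, and identification fails outright if every node is close to a short odd cycle. The lower bounds are proved at weak but nonzero interaction, with the true equilibrium drawn uniformly at random. The upper bounds hold at any interaction strength and under any selection rule.

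**JEL Classification Codes:** C13, C31, C57

**Keywords:** Networks, Multiple Equilibria, Partial Identification, Minimax Rates, Adversarial Estimation

## 1 Introduction

Entry and adoption decisions on a network typically admit many equilibria, and theory seldom says which one is played. With many separate markets this need not obstruct estimation. In an entry game, the outcomes in which no firm enters or every firm enters have probabilities that do not depend on selection, and they can be estimated at the parametric rate (Bresnahan and Reiss 1991; Tamer 2003). A connected network is a single market, in which these outcomes are almost never seen.

Illichmann and Zacchia (2026) estimate structural models from one graph by extending the adversarial method of Kaji, Manresa, and Pouliot (2023). They match the observed and simulated distributions of *ego objects*, the neighborhoods of focal nodes together with their covariates and outcomes. Their theory needs a unique equilibrium and nodes that can be told apart. They leave open which parameters are compatible with the ego distributions under some selection rule (their Appendix B.5), and what is identified on vertex-transitive graphs with constant covariates (their Appendix B.1).

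This paper studies both questions in the standard binary game of complete information, which lies outside their class of continuous contractive models. Degrees are bounded throughout. The lower bounds below are proved at parameters with weak but nonzero interaction, when the true equilibrium is drawn uniformly at random. The upper bounds need neither restriction.

1. **Identification.** For entry games on any graph sequence, the set identified by ego distributions has radius of order $h_\infty$. This is the infimum of the boundary-to-volume ratios of bounded groups that occur with positive frequency. Point identification holds exactly when $h_\infty=0$ (Theorem 1).
2. **Limits for all estimators.** On any connected graph, parameters at a distance of order $1/\log n$ can generate almost the same law for the entire data set. On expanders, parameters at a fixed distance can (Theorem 2).
3. **The minimax rate.** For entry games on any connected vertex-transitive graph, the minimax rate is $\min_{1\le|A|\le\log n}|\partial A|/|A|$, where $\partial A$ is the set of edges leaving $A$. An estimator based on local patterns attains it (Theorem 3).
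4. **Peer effects.** The lower bounds also hold for strategic complements, and the upper bounds do so on bipartite graphs with known covariate effects. If every node is close to a short odd cycle, a fixed ball of parameters generates exactly the same law (Theorem 4).

The main difficulty is in the lower bounds. A change in the parameter alters the incentives of all $n$ agents, and selection must cancel its effect on every statistic at once. We first show that selection exactly hides any small change in the probabilities of dominant strategies that is, in logarithms, the divergence of a flow. A common shift is not of this form. We then represent both models as mixtures over artificial heterogeneity. The mixtures turn the common shift into mean-zero noise, which can be carried by a flow whenever the graph expands enough.

The paper belongs to the literature on incomplete models. Beresteanu, Molchanov, and Molinari (2011) and Galichon and Henry (2011) characterize sharp identified sets when the outcome law of a fixed game is known. Li and Zhao (2016) derive subnetwork inequalities for large network games, and Leung (2019) studies inference with such moments. Gao and Li (2026) obtain finite-sample inference for network formation under arbitrary selection. Our upper bounds use an event inclusion of the same kind as these subnetwork and finite-sample methods. To our knowledge, earlier work does not determine how precise a selection-robust procedure can be in a game on a single bounded-degree graph. The decomposition of a weakly interacting game by its dominant-strategy agents follows Leung (2020).

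Boundary-to-volume ratios also govern local coordination (Hutchcroft, Rospuskova, and Tamuz 2026), local recovery of latent labels (El Alaoui and Montanari 2019), and stochastic domination (Ray and Spinka 2023). Our proofs borrow Shearer's (1985) measure, the polymer expansions of statistical mechanics (see Scott and Sokal 2005), Gale's (1957) flow theorem, and the atom argument for transitive graphs (Watkins 1970; Mader 1971).

Section 2 presents the model and the identification theorem. Section 3 treats consistency and rates, Section 4 treats peer effects on clustered graphs, and Section 5 concludes. Appendix A contains the proofs.

## 2 Model and Identification

### 2.1 Statistical model

The data are a simple undirected graph $G_n=(V,E)$ on $n$ nodes, covariates $X=(X_u)$, and actions $Y\in\{-1,+1\}^V$. The graph is nonrandom. Write $d_u$ for the degree of $u$, $B_k(u)$ for its ball of radius $k$, and $\bar Y_u$ for the average action of its neighbors. At the parameter $\theta=(\gamma,\beta)\in\Theta$, the actions form a pure-strategy equilibrium:

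$$
Y_u=+1\iff X_u'\gamma+\beta\bar Y_u+\varepsilon_u>0,\qquad u\in V. \tag{2.1}
$$

The case $\beta<0$ is an entry game, and $\beta>0$ is a game with positive peer effects.

A *selection rule* $s$ assigns to each $(X,\varepsilon)$ a distribution on the solutions of (2.1). It may depend on $G_n$ and $\theta$. The rule $\bar s$ draws a solution uniformly.

Let $P_n^{\theta,s}$ be the law of $(X,Y)$. Let $P_{n,k}^{\theta,s}$ be the law of the ego object of a uniformly drawn node $u$. This is the rooted graph $G_n[B_k(u)]$ with its covariates and actions, up to relabeling. For a true parameter $\theta_0$ and a sequence of rules $s$, the identified set is

$$
\Theta_I(\theta_0,s):=\Big\{\theta\in\Theta:\ \text{for some rules } s',\ \big\|P_{n,k}^{\theta,s'}-P_{n,k}^{\theta_0,s}\big\|_{\rm TV}\to0\ \text{ for every } k\Big\}.
$$

**Types.** Let $\sigma\in\{-1,+1\}$ satisfy $\beta=\sigma|\beta|$, and let $N_u(y)$ count the neighbors of $u$ that play $\sigma$. The *type* $T_u$ is the least $j\in\{0,\dots,d_u\}$ with

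$$X_u'\gamma+|\beta|(2j/d_u-1)+\varepsilon_u>0,$$

or $d_u+1$ if there is none. A profile $y$ is an equilibrium for types $t$ when $y_u=+1\iff N_u(y)\ge t_u$ for all $u$. Equilibria exist, because any maximizer of

$$\sigma\sum_{uv\in E}y_uy_v+\sum_u(d_u+1-2t_u)y_u$$

is one.

Types $0$ and $d_u+1$ are *dominant*, with actions $+1$ and $-1$. At covariate value $x$ their probabilities are

$$
a_\theta^+(x)=1-F(|\beta|-x'\gamma),\qquad a_\theta^-(x)=F(-|\beta|-x'\gamma),
$$

where $F$ is the distribution function of the shocks. The other types are *fragile*.

An edge $uv$ is *aligned* in $y$ if $y_uy_v=\sigma$. A pattern of actions on $A\subseteq V$ is *frozen* if no edge within $A$ is aligned. On a connected set, the frozen patterns are the two constant patterns if $\sigma=-1$, and the proper two-colorings if $\sigma=+1$.

### 2.2 Assumptions

The following four conditions are maintained throughout.

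**(A1) Bounded degree.** For a fixed $\Delta\ge2$, every degree lies between $1$ and $\Delta$.

**(B1) Shocks.** The shocks are i.i.d. and independent of $X$. The function $F$ is known and has a continuous, positive density.

**(B2) Covariates.** The covariates are i.i.d., with a finite support $\mathcal X$ that spans the covariate space. The constant case $\mathcal X=\{1\}$ is allowed.

**(B3) Compactness.** The set $\Theta$ is compact.

The upper bounds use a design condition.

**(D) Design.** One of the following holds.

- **(D−)** $\beta\le0$ on $\Theta$. We then set $\sigma=-1$.
- **(D+)** $\beta\ge0$ on $\Theta$, $\gamma$ is known, and each $G_n$ is bipartite. We then set $\sigma=+1$.

The lower bounds use a condition on the true parameter.

**(W) Weak interaction.** $0<|\beta_0|\le\beta_*$.

The threshold $\beta_*>0$ is fixed in the proof of Proposition 2. It depends only on $\Delta$, $F$, and a bound on $|x'\gamma|$. The lower bounds hold conditionally on every realization of $X$.

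Constants $c,C>0$ may depend on $\Delta$, $F$, $\Theta$, and the covariate law, and in lower bounds also on $\beta_0$. They never depend on $n$ or on the graph.

### 2.3 Network geometry and examples

For integers $1\le m\le n/2$, define

$$
h(m):=\min_{1\le|A|\le m}\frac{|\partial A|}{|A|},\qquad
\iota(m):=\min_{1\le|A|\le n/2}\frac{|\partial A|}{\min(|A|,m)}.
$$

Put $h_n:=h(\lfloor\log n\rfloor)$ and $\iota_n:=\iota(\lfloor\log n\rfloor)$. On a connected graph, $h_n\ge\iota_n\ge1/\log n$.

Let $O_n(\tau,K)$ be the union of the connected sets $A$ with $|A|\le K$ and $|\partial A|\le\tau|A|$. The *local Cheeger constant* of the sequence is

$$
h_\infty:=\inf\Big\{\tau\ge0:\ \limsup_n|O_n(\tau,K)|/n>0\ \text{ for some } K\Big\}\le\Delta.
$$

Standard isoperimetric estimates (Coulhon and Saloff-Coste 1993) give the following values.

| Graph sequence | $h_\infty$ | Order of $h_n$ |
|---|---|---|
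| Cycles | $0$ | $1/\log n$ |
| Tori $(\mathbb Z/N\mathbb Z)^d$ | $0$ | $(\log n)^{-1/d}$ |
| Cube-connected cycles | $0$ | $1/\log\log n$ |
| Expanders | positive | $1$ |

Locally tree-like graphs with minimum degree at least three have $h_\infty\ge1$.

### 2.4 Intermediate results

The first lemma isolates the information that survives selection. For a pattern $\zeta$ on $A$, put

$$g_\theta(x,\zeta):=\frac1{|A|}\sum_{u\in A}\log a_\theta^{\zeta_u}(x).$$

Let $A^\circ$ be the set of nodes of $A$ whose neighbors all lie in $A$.

**Lemma 1 (Frozen patterns).** *Assume (D), and let $\zeta$ be frozen on $A$.*

*(a) In every equilibrium,*

$$
\{\text{each }u\in A\text{ has dominant action }\zeta_u\}\subseteq\{Y_A=\zeta\}\subseteq\{\text{each }u\in A^\circ\text{ has dominant action }\zeta_u\}.
$$

*Given $X\equiv x$ on $A$, all three events have probability between $e^{|A|g_\theta(x,\zeta)}$ and $e^{|A|g_\theta(x,\zeta)+C|\partial A|}$.*

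*(b) Let $\mathcal Z$ consist of the two constant patterns under (D−), and of any one frozen pattern under (D+). For all $\theta,\theta'\in\Theta$,*

$$\|\theta-\theta'\|\le C\max_{x\in\mathcal X,\,\zeta\in\mathcal Z}|g_\theta(x,\zeta)-g_{\theta'}(x,\zeta)|.$$

*Proof.* See Appendix A.

We next describe what selection can do. A *switch* reverses the actions on a connected set of two or three nodes, all of whose internal edges are aligned.

**Lemma 2 (Switches).** *If $G_n[Q]$ is connected and not complete, any two non-frozen patterns on $Q$ are joined by a sequence of switches within $Q$.*

*Proof.* See Appendix A.

A *block* is a nonempty connected set of nodes. A family of blocks is *compatible* if its members are pairwise at distance at least two. Put $\lambda:=1/(4e^2\Delta(\Delta+1))$.

**Lemma 3 (Shearer's measure).** *There is a random compatible family $\mathcal B$ such that $\mathbb P(\mathcal C\subseteq\mathcal B)=\prod_{Q\in\mathcal C}\lambda^{|Q|}$ for every compatible family $\mathcal C$.*

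*Proof.* See Appendix A.

Fix $\sigma$. A product law $p$ on types is described by its dominant masses $a(u,\pm1)$ and by the conditional laws $q_u$ of the fragile types. Call $p$ *regular* with constants $(a_*,f_*,f^*)$ if three conditions hold at every node:

- each dominant type has probability at least $a_*$;
- each fragile type has probability at least $f_*$;
- the fragile types have total probability at most $f^*$.

Write $P_{p,s}$ for the law of $Y$ under $p$ and a rule $s$.

Let $\tilde G$ be the graph on $V\times\{-1,+1\}$ that joins $(u,b)$ to $(v,-\sigma b)$ whenever $uv\in E$. A *flow* is an antisymmetric function $\varphi$ on its oriented edges, and $\operatorname{div}\varphi(i):=\sum_{j\sim i}\varphi(i,j)$.

**Proposition 1 (Exact mimicry).** *Given $\Delta$ and $a_*>0$, there is $f^*\in(0,1/(2\Delta)]$ such that, for every $f_*>0$ and $\ell\ge2$, some $\epsilon_0>0$ has the following property.*

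*Suppose every component of $G_n$ has more than $\Delta+1$ nodes. Let $p$ be regular, and let $p'$ be a product law with*

$$
\log(a'/a)=\operatorname{div}\varphi+\psi,\qquad \|\varphi\|_\infty,\ \|\psi\|_\infty,\ \max_u\|q_u'-q_u\|_\infty\le\epsilon_0 .
$$

*Suppose $\psi(u,\cdot)=0$ whenever $B_\ell(u)$ admits a frozen pattern. Then $P_{p,s}=P_{p',\bar s}$ for some selection rule $s$.*

*Proof.* See Appendix A.

The tolerance $\epsilon_0$ does not depend on $n$. The next lemma supplies flows to which the proposition can be applied.

**Lemma 4 (Routing noise).** *Consider a finite graph with degrees at most $\Delta$ and a set $O$ of its nodes. Let $\eta\in(0,1)$, $m\ge1$, and $\iota\in(0,\Delta]$. Suppose that $|\partial A|\ge\iota\min(|A|,m)$ for every connected $A$ that avoids $O$ and has at most $4m/\eta^2$ nodes.*

*Let $(\xi_i)$ be independent and centered, with $|\xi_i|\le1$. Then there are a set $O'$ and a flow $\varphi$, both functions of $\xi$, such that*

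$$
\max_i\mathbb P(i\in O')\le4e^{-m},\qquad \|\varphi\|_\infty\le\frac{C}{\eta^3\iota},\qquad |\xi-\operatorname{div}\varphi|\le\eta\ \text{ outside } O\cup O'.
$$

*Proof.* See Appendix A.

Let $p_\theta$ denote the law of the types given $X$.

**Proposition 2 (Hiding a change of parameter).** *Assume (W), and suppose every component of $G_n$ has more than $\Delta+1$ nodes. Let $m,R\ge1$ be integers, $\iota\in(0,\Delta]$, and $O\subseteq V$. Suppose that $|\partial A|\ge\iota\min(|A|,m)$ for every connected $A\subseteq V\setminus O$ with $|A|\le Cm4^R$.*

*Then, for every $X$ and every $\theta\in\Theta$ with $\|\theta-\theta_0\|\le c\iota$, there are a rule $s$ and random type profiles $T\sim p_{\theta_0}$ and $T'$ with two properties. The law $P_{p_\theta,s}$ is that of a uniformly drawn equilibrium of $T'$, and*

$$
\mathbb E\,\#\{u:T_u\ne T'_u\}\le|O|+Cn\big(Re^{-m}+32^{-R}\big).
$$

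*Proof.* See Appendix A.

### 2.5 Main identification result

**Theorem 1 (Size of the identified set).** *Let $(G_n)$ be any graph sequence satisfying (A1).*

*(a) Under (W),*
$$\Theta_I(\theta_0,\bar s)\supseteq\{\theta\in\Theta:\|\theta-\theta_0\|\le c\,h_\infty\}.$$

*(b) Under (D), for every $\theta_0\in\Theta$ and every sequence of rules $s$,*
$$\Theta_I(\theta_0,s)\subseteq\{\theta\in\Theta:\|\theta-\theta_0\|\le C\,h_\infty\}.$$

*Proof.* See Appendix A.

The graphs need not be symmetric, connected, or convergent. Say that $\Theta$ *contains a weak segment* if it contains $(\gamma_0,\beta)$ for all $\beta$ near some $\beta_0$ that satisfies (W). In that case, under (D), ego distributions identify every parameter under every selection rule if and only if $h_\infty=0$.

## 3 Consistency and Rates

Theorem 1 concerns ego objects of fixed radius. This section allows arbitrary functions of the data.

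### 3.1 A lower bound on every connected graph

**Theorem 2 (Indistinguishability from the entire network).** *Assume (W). For all large $n$, every connected $G_n$, and every $\theta\in\Theta$ with $\|\theta-\theta_0\|\le c\,\iota_n$, there is a selection rule $s$ such that*

$$\big\|P_n^{\theta,s}-P_n^{\theta_0,\bar s}\big\|_{\rm TV}\le C/n.$$

*Proof.* See Appendix A.

Consider a confidence set with coverage $1-\alpha$ under all selection rules. When the data come from $(\theta_0,\bar s)$, it must contain each such $\theta$ with probability at least $1-\alpha-C/n$. On expanders $\iota_n$ is bounded away from zero, so the set cannot shrink to a point.

This happens although an entry game is point identified in the classical sense for each $n$, as Lemma 1 with $A=V$ shows. That identification rests on events of exponentially small probability.

### 3.2 Intermediate result and estimator

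On vertex-transitive graphs, the two isoperimetric quantities are comparable.

**Lemma 5 (Small sets suffice).** *If $G_n$ is connected and vertex-transitive, then $h(m)\le\Delta\,\iota(m)$ for $1\le m\le n/2$.*

*Proof.* See Appendix A.

Let $\underline a$ be the smallest value of $a_\theta^\pm(x)$ over $\Theta\times\mathcal X$, and let $\underline\pi$ be the smallest probability of a covariate value. Fix $c_0\in(0,1]$ with $c_0\log(1/(\underline a\,\underline\pi))\le1/2$. The estimator is computed in four steps.

1. Choose a set $A$ attaining $h(\lfloor c_0\log n\rfloor)$, with patterns $\mathcal Z$ as in Lemma 1(b).
2. Choose a maximal disjoint family of images of $A$ under automorphisms, and transport the patterns to them.
3. Let $N(x)$ count the images on which $X\equiv x$. Let $N(x,\zeta)$ count those on which, in addition, the actions form the pattern $\zeta$.
4. Let $\hat\theta$ minimize
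$$\max_{x,\zeta}\Big|g_\theta(x,\zeta)-\frac1{|A|}\log\frac{N(x,\zeta)}{N(x)}\Big|$$
over $\Theta$. If a count is zero, return any point of $\Theta$.

No equilibrium has to be computed.

### 3.3 Main result

**Theorem 3 (Minimax rate).** *Assume (D), and suppose $\Theta$ contains a weak segment. For all large $n$ and every connected vertex-transitive $G_n$,*

$$
c\,h_n\ \le\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_s\ \mathbb E_{\theta,s}\|\hat\theta-\theta\|\ \le\ C\,h_n .
$$

*The infimum is over all estimators based on $(G_n,X,Y)$. The estimator of Section 3.2 attains the upper bound.*

*Proof.* See Appendix A.

The last column of the table in Section 2.3 therefore lists minimax rates, with the final row applying to vertex-transitive expanders. Constant covariates are allowed, so consistency does not require observable differences between nodes.

## 4 Application: Peer Effects on Clustered Graphs

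With positive peer effects, a frozen pattern is one in which all neighbors disagree. An odd cycle admits no such pattern, and this removes the only restriction in Proposition 1 beyond smallness.

**Theorem 4 (Exact observational equivalence).** *Assume (W) with $\beta_0>0$. Let $G_n$ be connected with $n>\Delta+1$, and suppose every ball $B_\ell(u)$ contains an odd cycle. There is $c_\ell>0$, independent of $n$ and of the graph, such that every $\theta\in\Theta$ with $\|\theta-\theta_0\|\le c_\ell$ satisfies $P_n^{\theta,s}=P_n^{\theta_0,\bar s}$ for some rule $s$.*

*Proof.* See Appendix A.

The theorem covers every connected network of this size in which each agent belongs to a triangle. On a triangular torus, an entry effect can be estimated consistently under all selection rules, while a weak positive peer effect cannot.

These results also bear on adversarial diagnostics. The concentrated population criterion equals $-\log4$ plus twice a Jensen–Shannon divergence (Illichmann and Zacchia 2026, Lemma 3). Suppose the data come from the pair $(\theta,s)$ of Theorem 4, while the researcher simulates with uniform selection. The criterion then equals its ideal value $-\log4$ at the wrong parameter $\theta_0$, for every ego radius. On expanders, Theorem 2 gives the same conclusion up to $O(1/n)$.

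## 5 Conclusions

Under unrestricted selection, what a single bounded-degree network reveals about an entry game depends on its nearly isolated groups. Their boundary-to-volume ratio sets the size of the identified set on any graph sequence, and the minimax rate on vertex-transitive graphs. On a connected graph, polynomial rates over a parameter set containing a weak segment require assumptions beyond those made here, such as restrictions on selection.

The results have three limits. The lower bounds are proved only at weak interaction, which suffices for the minimax statements but does not give pointwise bounds at strong interaction. For peer effects, we have no matching bounds on non-bipartite graphs whose odd cycles are long or rare. Finally, the mimicking rules may use information from the whole network, and restricting them to decentralized rules could change the answer.

## References

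Beresteanu, Arie, Ilya Molchanov, and Francesca Molinari (2011). "Sharp Identification Regions in Models with Convex Moment Predictions". In: *Econometrica* 79, pp. 1785–1821.

Bresnahan, Timothy F. and Peter C. Reiss (1991). "Empirical Models of Discrete Games". In: *Journal of Econometrics* 48, pp. 57–81.

Coulhon, Thierry and Laurent Saloff-Coste (1993). "Isopérimétrie pour les groupes et les variétés". In: *Revista Matemática Iberoamericana* 9, pp. 293–314.

El Alaoui, Ahmed and Andrea Montanari (2019). "On the Computational Tractability of Statistical Estimation on Amenable Graphs". arXiv:1904.03313.

Gale, David (1957). "A Theorem on Flows in Networks". In: *Pacific Journal of Mathematics* 7, pp. 1073–1082.

Galichon, Alfred and Marc Henry (2011). "Set Identification in Models with Multiple Equilibria". In: *Review of Economic Studies* 78, pp. 1264–1298.

Gao, Wayne Yuan and Ming Li (2026). "Single-Network Finite-Sample Inference in Strategic Network Formation Models". arXiv:2607.27505.

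Hutchcroft, Tom, Olga Rospuskova, and Omer Tamuz (2026). "Local Coordination and the Geometry of Social Networks". arXiv:2602.12571.

Illichmann, Vít and Paolo Zacchia (2026). "Adversarial Structural Estimation on Graphs". Working paper.

Kaji, Tetsuya, Elena Manresa, and Guillaume Pouliot (2023). "An Adversarial Approach to Structural Estimation". In: *Econometrica* 91, pp. 2041–2063.

Leung, Michael P. (2019). "Inference in Models of Discrete Choice with Social Interactions Using Network Data". arXiv:1911.07106.

Leung, Michael P. (2020). "Equilibrium Computation in Discrete Network Games". In: *Quantitative Economics* 11, pp. 1325–1347.

Li, Tong and Li Zhao (2016). "A Partial Identification Subnetwork Approach to Discrete Games in Large Networks: An Application to Quantifying Peer Effects". Working paper.

Mader, Wolfgang (1971). "Minimale n-fach kantenzusammenhängende Graphen". In: *Mathematische Annalen* 191, pp. 21–28.

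Ray, Gourab and Yinon Spinka (2023). "Characterizations of Amenability through Stochastic Domination and Finitary Codings". arXiv:2304.13784.

Scott, Alexander D. and Alan D. Sokal (2005). "The Repulsive Lattice Gas, the Independent-Set Polynomial, and the Lovász Local Lemma". In: *Journal of Statistical Physics* 118, pp. 1151–1261.

Shearer, James B. (1985). "On a Problem of Spencer". In: *Combinatorica* 5, pp. 241–245.

Tamer, Elie (2003). "Incomplete Simultaneous Discrete Response Model with Multiple Equilibria". In: *Review of Economic Studies* 70, pp. 147–165.

Watkins, Mark E. (1970). "Connectivity of Transitive Graphs". In: *Journal of Combinatorial Theory* 8, pp. 23–29.

## A Mathematical proofs

Proofs follow the order of the statements. We use two standard facts.

- In a graph with degrees at most $D$, a given node lies in at most $(eD)^{j-1}$ connected sets of size $j$.
- Consider an undirected network with edge capacities and node supplies that sum to zero. A flow within the capacities and with divergence equal to the supplies exists if and only if the absolute net supply of every node set is at most the capacity of its boundary (Gale 1957).

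### Proof of Lemma 1

(a) The first inclusion is immediate. Suppose $Y_A=\zeta$ and $u\in A^\circ$. If $\zeta_u=+1$, all neighbors of $u$ play $-\sigma$, so $N_u=0$ and $T_u=0$. If $\zeta_u=-1$, then $N_u=d_u$ and $T_u=d_u+1$. This gives the second inclusion. The probability bounds follow from independence, from $|A\setminus A^\circ|\le|\partial A|$, and from $a_\theta^\pm(x)\ge\underline a>0$.

(b) Under (D−), the values of $g_\theta$ are the numbers $\log a_\theta^\pm(x)$. The density is bounded below on compact sets, so $|\beta|\mp x'\gamma$ are Lipschitz functions of these values. Since $\mathcal X$ spans, so is $\theta$. Under (D+), both functions $\log a_\theta^\pm(x)$ have derivative at most $-c$ in $\beta$, and hence so does $g_\theta(x,\zeta)$. ∎

### Proof of Lemma 2

Let $\sigma=-1$. A two-node switch exchanges opposite actions across an edge. Since $Q$ is connected, these switches join all patterns with the same number of plus signs. Since $G_n[Q]$ is not complete, it has an induced path on three nodes. Switching $(-,+,-)$ to $(+,-,+)$ on this path passes from $j$ plus signs to $j+1$, and this is possible for each $1\le j\le|Q|-2$. Switches are reversible, so all nonconstant patterns are joined.

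Let $\sigma=+1$, and let $y$ have an aligned edge. Take a spanning tree of $G_n[Q]$ containing that edge. The tree has at least three nodes. Multiplying actions by a proper $\pm1$ coloring of the tree reduces the problem on the tree to the previous case. Thus $y$ is joined to the all-plus pattern by reversing connected sets of two or three nodes with a common action. Each such reversal is also a switch in $G_n[Q]$. ∎

### Proof of Lemma 3

The argument is the standard one of Shearer (1985) and Scott and Sokal (2005). Put $x_Q:=(e\lambda)^{|Q|}\le1/2$. A block incompatible with $Q$ contains one of at most $(\Delta+1)|Q|$ nodes. Hence

$$\sum_{Q'\text{ incompatible with }Q}x_{Q'}\le(\Delta+1)|Q|\sum_{j\ge1}(e^2\Delta\lambda)^j\le|Q|/2,$$

and the product of the numbers $1-x_{Q'}$ over these blocks is at least $e^{-|Q|}$.

For a collection $\mathcal P$ of blocks, let $Z(\mathcal P)$ be the sum of $\prod_{Q\in\mathcal C}(-\lambda^{|Q|})$ over compatible $\mathcal C\subseteq\mathcal P$. We claim that

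$$Z(\mathcal P)\ge(1-x_Q)Z(\mathcal P\setminus\{Q\})>0\qquad\text{for every }Q\in\mathcal P.$$

Let $\mathcal P_Q$ consist of the members of $\mathcal P$ at distance at least two from $Q$. Then

$$Z(\mathcal P)=Z(\mathcal P\setminus\{Q\})-\lambda^{|Q|}Z(\mathcal P_Q).$$

Induction on $|\mathcal P|$ gives $Z(\mathcal P\setminus\{Q\})\ge e^{-|Q|}Z(\mathcal P_Q)$, and the claim follows.

Write $w(\mathcal C):=\prod_{Q\in\mathcal C}\lambda^{|Q|}$ and set

$$\mathbb P(\mathcal B=\mathcal C):=\sum_{\mathcal C'\supseteq\mathcal C\text{ compatible}}(-1)^{|\mathcal C'\setminus\mathcal C|}w(\mathcal C').$$

This is $w(\mathcal C)$ times a value of $Z$, so it is positive. Möbius inversion gives $\mathbb P(\mathcal C\subseteq\mathcal B)=w(\mathcal C)$. Taking $\mathcal C=\emptyset$ shows that the total mass is one. ∎

### Proof of Proposition 1

Put $\Lambda:=2^{\Delta+3}/(a_*\lambda)$ and $f^*:=\Lambda^{-(\Delta+1)}$.

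*Step 1: expanding the likelihood ratio.* For $z\in\mathbb C^{V\cup E}$, let $p^z$ be the complex product measure with parameters

$$
a^z(u,b)=a(u,b)\exp\Big\{z_u\psi(u,b)+\sum_{v\sim u}z_{uv}\,\varphi\big((u,b),(v,-\sigma b)\big)\Big\},\qquad q^z_u=q_u+z_u(q_u'-q_u).
$$

A fragile type $j$ receives mass $(1-a^z(u,+1)-a^z(u,-1))\,q_u^z(j)$, so each factor has total mass one. The choice $z=0$ gives $p$, and $z\equiv1$ gives $p'$.

For $S\subseteq V\cup E$, let $V(S)$ consist of the nodes in $S$ and the endpoints of the edges in $S$. Define

$$K_S(t):=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,p^{\mathbf 1_{S'}}(t)/p(t),\qquad\text{so that}\qquad p'/p=\sum_SK_S.$$

For nonempty $S$, these functions have four properties.

**(K1)** $K_S$ depends only on the types on $V(S)$, and it factorizes over parts of $S$ with disjoint node sets. This holds because the factor at $u$ involves only the indices that touch $u$.

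**(K2)** $\mathbb E_pK_S=0$, because every $p^z$ has mass one.

**(K3)** $|K_S|\le(C_1\epsilon_0)^{|S|}$ when $\epsilon_0\le1/2$, where $C_1$ depends only on $\Delta,a_*,f_*$. To see this, let $z$ be supported on $S$ with $\|z\|_\infty\le1/\epsilon_0$. Each single-node mass has modulus at most $6e^{\Delta+1}$, so

$$|p^z/p|\le\big(6e^{\Delta+1}/\min(a_*,f_*)\big)^{2|S|}.$$

Now $K_S$ is the integral over $[0,1]^S$ of the mixed derivative of $p^z/p$ in all coordinates of $S$. Cauchy's estimate with radius $1/(2\epsilon_0)$ gives the bound.

**(K4)** Suppose that $t$ is dominant on $V(S)$, that its actions leave no edge of $S$ aligned, and that $\psi$ vanishes over $V(S)$. Then $K_S(t)=0$. Indeed, the two contributions of each edge cancel by antisymmetry, so $p^{\mathbf 1_{S'}}(t)=p(t)$ for all $S'\subseteq S$.

*Step 2: grouping terms into blocks.* For a node set $\Phi$, let $H(S,\Phi)$ be the smallest set with two properties:

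- it contains $B_\ell(u)$ for every $u\in V(S)$;
- it contains $B_1(v)$ whenever $v\in\Phi$ belongs to it or is adjacent to it.

With $L:=2(\Delta+1)^\ell$, we have

$$H(S,\Phi)=H(S,\Phi\setminus V(S)),\qquad |H(S,\Phi)|\le L|S|+(\Delta+1)|\Phi|. \tag{A.1}$$

Let $\Phi(t)$ be the set of fragile nodes. For a compatible family $\mathcal C$, let $W$ be the set of nodes outside its blocks. Let $\mathcal D_{\mathcal C}$ be the event that every node of $W$ adjacent to a block is dominant.

We claim that the components of $H(S,\Phi(t))$ form the family $\mathcal C$ exactly when the following two conditions hold:

- $t\in\mathcal D_{\mathcal C}$;
- $S$ is a union of nonempty sets $S_Q$, $Q\in\mathcal C$, with $H(S_Q,\Phi(t_Q))=Q$.

If the conditions hold, the union of the blocks has both closure properties, and it is contained in $H(S,\Phi(t))$ by monotonicity.

Conversely, a fragile node adjacent to a component would belong to it, so the first condition holds. Let $S_Q$ be the part of $S$ supported in the component $Q$. Then $H(S_Q,\Phi(t_Q))\subseteq Q$, and the union of these sets has both closure properties. Minimality forces equality, which proves the claim.

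On $\mathcal D_{\mathcal C}$ the equilibrium set is a Cartesian product over $W$ and the blocks. Thus

$$\bar s(\cdot\mid t)=\bar s_W(\cdot\mid t_W)\otimes\bigotimes_{Q\in\mathcal C}\bar s_Q(\cdot\mid t_Q,\omega_Q),$$

where $\omega_Q$ lists the dominant actions adjacent to $Q$ and each factor is uniform. For each block $Q$ and each boundary configuration $\omega$, define a signed measure on the patterns on $Q$:

$$\mu_{Q,\omega}:=\sum_{t_Q}p(t_Q)\sum_{S:\,H(S,\Phi(t_Q))=Q}K_S(t_Q)\,\bar s_Q(\cdot\mid t_Q,\omega).$$

By the claim and (K1),

$$P_{p',\bar s}=\sum_{\mathcal C}\ \sum_{t_W\in\mathcal D_{\mathcal C}}p(t_W)\,\bar s_W(\cdot\mid t_W)\otimes\bigotimes_{Q\in\mathcal C}\mu_{Q,\omega_Q}. \tag{A.2}$$

*Step 3: properties of $\mu_{Q,\omega}$.* Its total mass is zero. This follows from (K2), since by (A.1) the event $H(S,\Phi(t_Q))=Q$ does not depend on the types on $V(S)$.

It also vanishes on frozen patterns. Suppose a frozen pattern on $Q$ is an equilibrium of $t_Q$, and let $S$ appear in the sum. Then $V(S)\subseteq Q^\circ$, so $t$ is dominant on $V(S)$ by the argument for Lemma 1(a). Each ball $B_\ell(u)$ with $u\in V(S)$ lies in $Q$ and inherits a frozen pattern, so $\psi(u,\cdot)=0$. Hence (K4) applies.

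Finally, it is small. Choose $\epsilon_0$ so that $\rho:=C_1\epsilon_0\Lambda^L\le f_*^3/8$. At most $(\Delta+1)|Q|$ indices are supported in $Q$. By (K3) and (A.1),

$$
\|\mu_{Q,\omega}\|_1\le\Lambda^{-|Q|}\sum_{S\ne\emptyset,\ V(S)\subseteq Q}\rho^{|S|}\ \mathbb E_p\Lambda^{(\Delta+1)|\Phi(T_Q)|}\le\rho\Big(\frac{2^{\Delta+2}}{\Lambda}\Big)^{|Q|}. \tag{A.3}
$$

The last step uses $f^*\Lambda^{\Delta+1}=1$, which bounds the expectation by $2^{|Q|}$.

*Step 4: realizing $\mu_{Q,\omega}$ by switches.* If $\mu_{Q,\omega}=0$, set $r_Q=0$. Otherwise $Q$ contains a ball of radius two. That ball is not complete, because its component has more than $\Delta+1$ nodes. By Lemma 2, switches connect the non-frozen patterns on $Q$. Taking a spanning tree of the switch graph and using Step 3, write

$$\mu_{Q,\omega}=\sum_{(y,y')}j_{yy'}(\delta_{y'}-\delta_y),\qquad|j_{yy'}|\le\|\mu_{Q,\omega}\|_1,$$

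where the sum has fewer than $2^{|Q|}$ terms.

For each switch $(y,y')$, define types $t^{yy'}$ on $Q$ as follows. Each unswitched node gets the dominant type matching its action. At a switched node $u$, alignment makes $N_u$ strictly larger in the pattern where $u$ plays $+1$. Give $u$ that larger count as its type.

Both $y$ and $y'$ are then equilibria of $t^{yy'}$ given $\omega$. There are at most eight equilibria, and $p(t^{yy'})\ge a_*^{|Q|}f_*^3$. Set

$$r_Q(\cdot\mid t_Q,\omega):=\frac1{p(t_Q)}\sum_{(y,y'):\,t^{yy'}=t_Q}j_{yy'}(\delta_{y'}-\delta_y).$$

Then $\sum_{t_Q}p(t_Q)\,r_Q(\cdot\mid t_Q,\omega)=\mu_{Q,\omega}$. By (A.3) and the choice of $\Lambda$, we have $|r_Q|\le\lambda^{|Q|}/8$ pointwise. Hence $\bar s_Q+\lambda^{-|Q|}r_Q$ is a probability distribution on the equilibria of the block.

*Step 5: the selection rule.* Draw $\mathcal B$ from Lemma 3, independently of the types. Retain the blocks whose outside neighbors are all dominant. In each retained block, select independently from $\bar s_Q+\lambda^{-|Q|}r_Q$, and select uniformly on the remaining nodes. The result is an equilibrium.

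Expand the product and average over $\mathcal B$. The inclusion probabilities cancel the factors $\lambda^{-|Q|}$, leaving

$$s(\cdot\mid t)=\sum_{\mathcal C}\mathbf 1\{t\in\mathcal D_{\mathcal C}\}\,\bar s_W(\cdot\mid t_W)\otimes\bigotimes_{Q\in\mathcal C}r_Q(\cdot\mid t_Q,\omega_Q).$$

Averaging over $t\sim p$ gives the right side of (A.2). ∎

### Proof of Lemma 4

Put $\tau:=\eta/2$. Choose an integer $M\le C\eta^{-3}$ such that $\tau^2M/2\ge\log(2eD)$, where $D:=\Delta(\Delta+1)M$.

Partition each component into connected groups of size between $M$ and $(\Delta+1)M$. To do so, repeatedly cut from a rooted spanning tree a minimal descendant subtree with at least $M$ nodes, and attach the remainder to an adjacent group. A component with fewer than $M$ nodes forms a single group. Each group is adjacent to at most $D$ others.

Write $\xi(A):=\sum_{i\in A}\xi_i$. Call a connected union $W$ of groups *bad* if $|\xi(W)|>\tau|W|+m/\tau$. By Hoeffding's inequality, this has probability at most $2e^{-m-\tau^2|W|/2}$. A connected union of $j$ groups has at least $(j-1)M$ nodes. Let $O'$ be the union of the bad sets. Then

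$$\mathbb P(i\in O')\le2e^{-m}\sum_{j\ge1}(eD)^{j-1}e^{-\tau^2(j-1)M/2}\le4e^{-m}.$$

Let $A$ be connected and disjoint from $O\cup O'$. The union $W$ of the groups meeting $A$ is not bad. A group that $A$ meets but does not fill contains an edge of $\partial A$, so $|W\setminus A|\le(\Delta+1)M|\partial A|$. Therefore

$$|\xi(A)|\le\tau|A|+2(\Delta+1)M|\partial A|+m/\tau.$$

There are three cases.

- If $|A|>m/\tau^2$, the last term is at most $\tau|A|$.
- If $m\le|A|\le m/\tau^2$, the last term is at most $|\partial A|/(\tau\iota)$.
- If $|A|<m$, then directly $|\xi(A)|\le|A|\le|\partial A|/\iota$.

In each case,

$$|\xi(A)|\le\eta|A|+C\eta^{-3}\iota^{-1}|\partial A|.$$

Summing over components extends this bound to every $A$ disjoint from $O\cup O'$.

Give each edge capacity $C\eta^{-3}\iota^{-1}$ and each node supply $\xi_i$. Add a node that absorbs the total supply. Join it to the nodes of $O\cup O'$ with infinite capacity, and to all other nodes with capacity $\eta$. Gale's theorem yields the required flow. ∎

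### Proof of Proposition 2

*Step 1: constants.* Let $\bar\mu$ bound $|x'\gamma|$, and put

$$a_*:=\tfrac12\min\{F(-\bar\mu-1),\,1-F(\bar\mu+1)\}.$$

Take $f^*$ from Proposition 1. Fix $\beta_*\le1/2$ so that a node is fragile with probability at most $f^*/2$ whenever $|\beta|\le2\beta_*$.

Consider parameters with $|\beta-\beta_0|\le|\beta_0|/2$. They share the sign $\sigma$, and each fragile type has probability at least some $2f_*>0$. The quantities $\log a_\theta(u,b)$ and $q_{\theta,u}$ are uniformly Lipschitz in $\theta$ on this set.

Choose $\kappa>0$ with $e^{8\kappa}\le1+f_*$. If the dominant masses of $p_\theta$ are multiplied by factors in $[e^{-8\kappa},e^{8\kappa}]$ and $q$ is held fixed, the result is a regular probability law. Take $\epsilon_0\le\kappa/\Delta$ from Proposition 1 with $\ell=2$.

Put $\chi_0:=\log(a_{\theta_0}/a_\theta)$, a function on the nodes of $\tilde G$. Then $\|\chi_0\|_\infty\le\delta:=C\|\theta-\theta_0\|$. We may assume $\theta\ne\theta_0$. For small $c$ we have $\delta\le\kappa^2/4$ and $\max_u\|q_{\theta,u}-q_{\theta_0,u}\|_\infty\le\epsilon_0$.

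A connected set $\tilde A$ in $\tilde G$ projects to a connected set $A$ with $|\tilde A|/2\le|A|\le|\tilde A|$ and $|\partial\tilde A|\ge|\partial A|$. Hence $\tilde G$ satisfies the isoperimetric hypothesis with constant $\iota/2$ and exceptional set $\tilde O:=O\times\{-1,+1\}$.

*Step 2: turning the discrepancy into noise.* Put $\kappa_r:=2^{-r}\kappa$ and $\delta_r:=32^{-r}\delta$. Let $U_r(i)$ be independent fair signs, indexed by rounds $0\le r<R$ and nodes $i$ of $\tilde G$.

Suppose $\chi_r$ is determined by earlier rounds and $\|\chi_r\|_\infty\le\delta_r$. Define $\kappa_r'(i)\ge0$ by

$$1-\kappa_r'(i)^2=(1-\kappa_r^2)\,e^{-2\chi_r(i)}.$$

This is possible because the equation gives $|\kappa_r'^2-\kappa_r^2|\le4\delta_r\le\kappa_r^2$. In particular, $\kappa_r'\le2\kappa_r$ and $|\kappa_r'-\kappa_r|\le4\delta_r/\kappa_r$.

For a sign $U$ we have $\log(1+xU)=\frac12\log(1-x^2)+U\operatorname{artanh}x$. Therefore

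$$
\log\frac{1+\kappa_r'U_r}{1+\kappa_rU_r}=-\chi_r+\xi_r,\qquad \xi_r:=U_r(\operatorname{artanh}\kappa_r'-\operatorname{artanh}\kappa_r). \tag{A.4}
$$

Given earlier rounds, the $\xi_r(i)$ are independent, centered, and bounded by $8\delta_r/\kappa_r$.

Apply Lemma 4 to $\xi_r$ divided by this bound, with $\eta=\kappa_r/256$. Its hypothesis holds because $4m/\eta^2\le Cm4^R$. We obtain a set $O_r'$ and a flow $\varphi_r$ such that

$$\|\varphi_r\|_\infty\le\frac{C\delta_r}{\kappa_r^4\iota}=\frac{C\delta\,2^{-r}}{\kappa^4\iota},\qquad|\xi_r-\operatorname{div}\varphi_r|\le\delta_{r+1}\ \text{ outside }\tilde O\cup O_r'.$$

Let $\chi_{r+1}$ equal $\xi_r-\operatorname{div}\varphi_r$ outside $\tilde O\cup O_r'$, and zero on that set. This completes the induction. For small $c$, the flow $\varphi:=\sum_r\varphi_r$ satisfies $\|\varphi\|_\infty\le\epsilon_0$.

*Step 3: three random product laws.* Define $p_1,p_2,p_3$ by their dominant masses and fragile conditional laws:

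$$
\begin{aligned}
a_1&=a_\theta\prod_r(1+\kappa_rU_r), & q_1&=q_\theta,\\
a_2&=a_1\,e^{\operatorname{div}\varphi}, & q_2&=q_{\theta_0},\\
a_3&=a_{\theta_0}\prod_r(1+\kappa_r'U_r), & q_3&=q_{\theta_0}.
\end{aligned}
$$

By Step 1, all three are probability laws and $p_1$ is regular.

With $q$ fixed, a product law is affine in each dominant mass separately. Moreover, $\kappa_r'$ depends only on earlier rounds. Integrating out the rounds from last to first therefore gives

$$\mathbb Ep_1=p_\theta,\qquad\mathbb Ep_3=p_{\theta_0}.$$

For each realization of the signs, Proposition 1 with $\psi=0$ gives a rule $s^U$ with $P_{p_1,s^U}=P_{p_2,\bar s}$. Define

$$s(\cdot\mid t):=\mathbb E\big[p_1(t)\,s^U(\cdot\mid t)\big]\big/p_\theta(t).$$

This is a mixture of distributions on the equilibria of $t$, so it is a selection rule. It satisfies $P_{p_\theta,s}=\mathbb EP_{p_2,\bar s}$.

*Step 4: coupling.* Given the signs, draw $T\sim p_3$ and $T'\sim p_2$ by independent maximal couplings at each node. Unconditionally, $T\sim p_{\theta_0}$, and a uniform equilibrium of $T'$ has law $P_{p_\theta,s}$.

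Outside $\tilde O\cup\bigcup_rO_r'$, the identities (A.4) telescope to $\log(a_3/a_2)=\chi_R$. If both lifts of $u$ lie outside this set, then $T_u\ne T_u'$ has conditional probability at most $2\delta_R$. The expected number of other nodes is at most $|O|+8nRe^{-m}$. The stated bound follows. ∎

### Proof of Theorem 1

(a) Assume $h_\infty>0$ and put $\iota:=h_\infty/2$. Then $|O_n(\iota,K)|=o(n)$ for each $K$. Choose $K_n\to\infty$ slowly enough that $O:=O_n(\iota,K_n)$ still has $o(n)$ nodes. Components with at most $\Delta+1$ nodes eventually lie in $O$, so we may use any rule on them and discard them.

Apply Proposition 2 with $m=R\to\infty$ slowly enough that $Cm4^R\le K_n$. The profiles $T$ and $T'$ then differ at $o(n)$ nodes in expectation, uniformly in $X$.

Uniform selection is independent across connected clusters of fragile nodes. On each cluster it depends only on the types in the cluster and on its neighbors. Fix $k$ and $j$. Uniform equilibria of $T$ and $T'$ therefore have the same conditional law on $B_k(u)$ unless one of two events occurs:

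- $T$ has a self-avoiding path of $j$ fragile nodes starting in $B_k(u)$;
- $T$ and $T'$ differ on $B_{k+j}(u)$.

The first event has probability at most $(\Delta+1)^k(\Delta f^*)^j\le(\Delta+1)^k2^{-j}$. The probability of the second, averaged over $u$, tends to zero. Letting $n\to\infty$ and then $j\to\infty$ proves (a).

(b) Let $\theta\in\Theta_I(\theta_0,s)$ and $\tau>h_\infty$. Along a subsequence, there is a size $m$ for which the number of connected $m$-sets with $|\partial A|\le\tau m$ is at least a fixed multiple of $n$.

Let $\mathcal F_n^j$ consist of the pairs $(A,\zeta)$ where $A$ is such a set and $\zeta$ is frozen with $j$ plus signs. Under (D−), use both $j=0$ and $j=m$. Under (D+), pass to a further subsequence and use one $j$ for which $|\mathcal F_n^j|/n$ stays bounded away from zero. In either case, $g_\theta(x,\zeta)$ is constant over $\mathcal F_n^j$.

The statistic

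$$\frac1n\sum_{(A,\zeta)\in\mathcal F_n^j}\mathbf 1\{X\equiv x\text{ on }A,\ Y_A=\zeta\}$$

is an average of a bounded function of radius-$m$ ego objects. To see this, divide each term equally among the nodes of $A$. Its expectations under the two models therefore differ by $o(1)$.

Lemma 1(a) now gives $|g_\theta(x,\zeta)-g_{\theta_0}(x,\zeta)|\le C\tau$. By Lemma 1(b), $\|\theta-\theta_0\|\le C\tau$. Let $\tau\downarrow h_\infty$. ∎

### Proof of Theorem 2

Apply Proposition 2 with

$$O=\emptyset,\qquad m=4\lfloor\log n\rfloor,\qquad\iota=\iota_n/4,\qquad R=\lceil\tfrac25\log_2n\rceil.$$

Since $Cm4^R=O(n^{4/5}\log n)$ is at most $n/2$ for large $n$, the isoperimetric hypothesis holds by the definition of $\iota_n$. For every $X$, the total variation distance is at most

$$\mathbb P(T\ne T')\le Cn(Re^{-m}+n^{-2})\le C/n.\qquad∎$$

### Proof of Lemma 5

If $\iota(m)$ is attained by a set of size at most $m$, then $h(m)\le\iota(m)$. Otherwise $\iota(m)=J/m$, where

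$$J:=\min\{|\partial A|:m\le|A|\le n-m\}.$$

Choose a minimizer $A$ of least cardinality, so that $|A|\le n/2$. Let $\mathcal A$ be the set of its images under automorphisms. By transitivity, every node lies in the same number $N$ of images, and $|\mathcal A||A|=nN$.

Distinct images $A',A''$ share fewer than $m$ nodes. Otherwise their intersection and their union would both have sizes in $[m,n-m]$. Since

$$|\partial(A'\cap A'')|+|\partial(A'\cup A'')|\le|\partial A'|+|\partial A''|=2J,$$

the intersection would then be a smaller minimizer.

Suppose $N=1$. An automorphism that carries one node of $A$ to another must preserve $A$. Every node of $A$ therefore has an edge leaving $A$. Thus $\iota(m)\ge1$, while $h(m)\le\Delta$.

Suppose $N\ge2$. Summing over ordered pairs of distinct images gives

$$\sum|A'\cap A''|=nN(N-1),\qquad\sum|\partial(A'\cap A'')|\le2|\mathcal A|J(N-1).$$

For the second bound, an edge leaving an intersection leaves one of the two images, and its inner endpoint lies in the other. Some nonempty intersection therefore has boundary-to-volume ratio at most $2J/|A|\le2\iota(m)$. It has fewer than $m$ nodes. ∎

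### Proof of Theorem 3

*Lower bound.* By Lemma 5, $\iota_n\ge h_n/\Delta$. Choose $\theta$ on the weak segment at distance $c\,\iota_n$ from $\theta_0$, with $c$ small. Theorem 2 gives two data laws within total variation $C/n$. For any estimator, the larger of the two risks is at least

$$\tfrac12\|\theta-\theta_0\|(1-C/n)\ge c'h_n.$$

*Upper bound.* Let $m:=\lfloor c_0\log n\rfloor$. The definition of $\iota$ gives $\iota(m)\le(\lfloor\log n\rfloor/m)\,\iota_n$. Lemma 5 then yields

$$|\partial A|/|A|=h(m)\le\Delta\,\iota(m)\le Ch_n.$$

A uniformly random automorphism carries $A$ to a set that meets a given set $W$ with probability at most $|A||W|/n$. A maximal disjoint family therefore has at least $n/m^2$ members.

Each $N(x)$ is binomial. By Lemma 1(a), under any selection rule, $N(x,\zeta)$ lies between two binomial counts determined by covariates and types. By the choice of $c_0$, all these binomials have means at least $\sqrt n/m^2$.

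Chernoff's inequality puts each of them within a factor of two of its mean, except with probability $O(1/n)$. On the resulting event,

$$\Big|\frac1{|A|}\log\frac{N(x,\zeta)}{N(x)}-g_\theta(x,\zeta)\Big|\le\frac{\log4+C|\partial A|}{|A|}\le Ch_n,$$

where we used $|\partial A|\ge1$. Lemma 1(b) gives $\|\hat\theta-\theta\|\le Ch_n$. The exceptional event adds $O(1/n)$ to the risk, which is negligible because $h_n\ge1/\log n$. ∎
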